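# Bounding the rescaling factor of conditional independence tests based on the graph of a multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed acyclic graph (DAG) of a stationary multivariate time series is often learned by testing conditional independence on overlapping windows of the data. The likelihood ratio statistic must then be rescaled by a factor that depends on the unknown distribution. In this paper, we ask how large this factor can be when only the graph is given. We show that there are two cases, distinguished by a connectivity criterion. In the first, the factor is at most $d+(2p+1)q+1$ for every distribution, where $p$ is the number of variables, $q$ is the lag and $d$ is the period of the graph. In the second, it is unbounded over categorical or vector-valued Gaussian models of fixed size, and every fixed critical value has worst-case asymptotic size one. A finite worst case can be exponential in $q$. If every variable depends on its own previous value, the bound improves to $q$ and holds for every separating set of a marginally dependent pair. At lag one, such tests need no correction.

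## 1. Introduction

Time course experiments are an important source of information on causal relations among genes. Deng, Geng and Li (2013) modeled such data by a time-invariant DAG and proposed the tsPCD-PCD algorithm for learning the graph near a target variable. They pile overlapping windows of the series into rows and use a composite likelihood ratio test (CLRT) that treats the rows as independent. Its null limit is a weighted sum of $\chi^2$ variables. In the Gaussian case there is one weight $\lambda$, which is estimated and divided out. Their two simulated examples have $\lambda\approx1.8$ and $\lambda\approx1.2$.

The effect of serial dependence on such tests has a long history. For two independent autoregressions with coefficient $\rho$, the weight is $(1+\rho^2)/(1-\rho^2)$, which is unbounded [Bartlett (1935)]. Tavaré and Altham (1983) and Porteous (1987) computed the weights for tables generated by Markov chains. A bound on the largest weight gives a conservative test [Rao and Scott (1981)], and Altham (1979) obtained such a bound when the dependence has finite range. Other methods condition on the past so that the scores become uncorrelated [Anderson and Goodman (1957), Runge et al. (2019), Shi and Shah (2026)], or estimate the null distribution under weak dependence [Wieck-Sosa, Haddad and Ramdas (2025)]. Mogensen and Kook (2026) report that uncorrected tests reject too often in graph learning from strongly autocorrelated series.

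A search algorithm tries many separating sets, and most of them do not contain the relevant past. In this paper, we determine all graphs and separating sets for which the weights are bounded over the compatible distributions. To our knowledge, this question has not been considered before. Our bound holds for every sample size and needs no mixing, ergodicity or finite range of dependence.

Two ideas from other fields are used. The upper bound splits the score into a forward and a backward part, as in the martingale decomposition of Lyons and Zheng (1988), although our processes need not be reversible. The lower bound adapts additive masking from secret communication in directed networks, where secrecy is governed by undirected paths that avoid the eavesdropper [Jain (2004), Renault, Renou and Tomala (2014)]. Here the separating set plays the eavesdropper.

In Section 2 we present the criterion. Section 3 treats the sharpness of the bound and scalar Gaussian models. Section 4 applies the results to local learning, and Section 5 gives a brief discussion. The proofs are in the supplementary material at the end.

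## 2. Criterion for a bounded rescaling factor

### 2.1. Statistical model and notation

Let $\mathcal G$ be a DAG on $\{1,\dots,p\}\times\mathbb Z$ that is invariant under time shifts. Its arrows have the form $(i,t-l)\to(j,t)$ with $0\le l\le q$, where $q\ge1$. A node $v$ has time $t(v)$ and carries a random element $X_v$. Its shift by $h$ is $v+h$. We write $\mathrm{An}(A)$ for $A$ together with its ancestors, and call $A$ *ancestral* if $\mathrm{An}(A)=A$. Paths and components ignore directions unless stated otherwise.

A *Markov law* is a stationary law of $(X_v)$ under which d-separation of finite sets implies conditional independence. Two kinds of stationary laws are called *regular*:

- categorical laws with finite alphabets and strictly positive, time-invariant conditional probabilities given the parents;
- centered, stable Gaussian structural autoregressions on $\mathcal G$ with independent nondegenerate errors, where each $X_v$ may be a vector.

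Regular laws are Markov. Indeed, starting the recursion from fixed values gives an ordinary Bayesian network, and in both families conditional independence is preserved as the starting time tends to $-\infty$.

For a set $U$, let $U_S$ be the subgraph induced on $U$ with all arrows leaving $S$ deleted. Suppose $U$ is ancestral, $S\subset U$ is finite and $A$ is a union of components of $U_S$. Then every Markov law satisfies
$$X_A\perp X_{U\setminus A}\mid X_S, \tag{1}$$
because a d-connecting path between nodes of $U\setminus S$ lies in $U_S$.

We test $H_0:X_a\perp X_b\mid X_S$, where all nodes of $W=\{a,b\}\cup S$ have times in $[-q,0]$. Throughout, $S$ d-separates $a$ and $b$. Under faithfulness, this covers all true null hypotheses. An equivalent condition is that the components $C_a$ and $C_b$ of $a$ and $b$ in $\mathrm{An}(W)_S$ are distinct [Darwiche (2009), Chapter 4].

### 2.2. A brief review of the composite likelihood ratio test

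Define
$$\mathcal H=\{\varphi(X_W)\in L^2:\ E(\varphi\mid X_a,X_S)=E(\varphi\mid X_b,X_S)=0\},$$
and put $\varphi_t=\varphi(X_{W+t})$. Shifts of other random variables are written in the same way.

Under a regular law, the CLRT statistic $G^2$ from $n$ rows is $n$ times a smooth function of sample moments. The Taylor expansion behind Wilks' theorem therefore gives
$$G^2=\sum_{j=1}^{\nu}\Big(n^{-1/2}\sum_{t=1}^n\varphi^j_t\Big)^2+o_p(1),$$
where $\varphi^1,\dots,\varphi^\nu$ is an orthonormal basis of the scores orthogonal to the null model. In the categorical case these scores span $\mathcal H$. In the Gaussian case they span the subspace generated by products of a coordinate of $X_a-E(X_a\mid X_S)$ and a coordinate of $X_b-E(X_b\mid X_S)$.

By the central limit theorem, $G^2$ converges in distribution to $\sum_j\lambda_jZ_j^2$ with independent standard normal $Z_j$. The weights $\lambda_1\ge\dots\ge\lambda_\nu$ are the eigenvalues, on the space of these scores, of
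$$\sigma^2(\varphi)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\varphi_t\Big)=\sum_{h\in\mathbb Z}E(\varphi_0\varphi_h).$$
For scalar Gaussian variables, $\nu=1$ and $\lambda_1$ is the factor of Deng, Geng and Li (2013). For many independent series of $n$ rows each, the limit defining $\sigma^2$ is replaced by its $n$th term. In both designs all weights are at most
$$\Lambda=\sup\frac{\operatorname{Var}(\varphi_1+\dots+\varphi_n)}{n\,E\varphi^2},$$
where the supremum is over all state spaces, Markov laws, nonzero $\varphi\in\mathcal H$ and $n\ge1$. This number depends only on $\mathcal G$, $a$, $b$ and $S$.

### 2.3. The graphical criterion

A node $u$ is *cyclic* if it is an ancestor of $u+h$ for some $h\ge1$. Its *period* is the greatest common divisor of these $h$. Let $d$ be the least common multiple of all periods, with $d=1$ if no node is cyclic.

A node $v$ is *persistent* if $v-kd\in\mathrm{An}(W)$ for all large $k$. Thus $v$ can influence the rows $W+kd$ of the distant future. Let $P$ be the set of persistent nodes. A node is *old* if its time is less than $-pq$.

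**Definition.** A node $c\in\{a,b\}$ is *exposed* if some old node of $C_c$ is joined by a path in $P_S$ to a node of positive time.

Exposure can be checked in time polynomial in $p$ and $q$; see Section S.1.

**Theorem 1.** *Let $L=d+(2p+1)q+1$.*

*(a) If at least one of $a$ and $b$ is not exposed, then $\Lambda\le L$.*

*(b) If both are exposed, then $\Lambda=\infty$. More precisely, there are fixed finite alphabets on which $\lambda_1$ is unbounded over regular categorical laws. There are also fixed dimensions for which $\lambda_1$ is unbounded over regular Gaussian laws.*

In case (a), rejecting when $G^2>L\chi^2_{\nu,1-\alpha}$ has asymptotic level at most $\alpha$ under every regular law. In case (b), a threshold $c$ has limiting rejection probability at least $\Pr(\lambda_1Z_1^2>c)$, whose supremum is one.

Case (a) also gives a finite-sample bound that does not depend on the size of the table.

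**Corollary 1.** *Suppose the variables are categorical and one of $a,b$ is not exposed. Let $N_{ijs}$ be the cell counts of $(X_a,X_b,X_S)$ in $n$ consecutive rows. Under every Markov law, with $0/0=0$,*
$$E\sum_{i,j,s}\Big(N_{ijs}-\frac{N_{i+s}N_{+js}}{N_{++s}}\Big)^2\le4Ln.$$

### 2.4. Two illustrative examples

In both examples $q=1$, and each of the variables $x,y,w$ has an arrow from its previous value. The variable $w$ has no other arrows, so $b=w_0$ is exposed.

First add $z_t\to x_t$ and $z_t\to y_t$, and take $a=x_0$, $S=\{x_{-1},y_0\}$. The set $S$ interrupts both the $x$ and the $y$ chain. Nevertheless, $a$ is exposed through
$$\cdots\to y_{-1}\to y_0\leftarrow z_0\to x_0\to x_1 .$$
To see the mechanism, let the $z_t$ be fair bits, and let $x_t=x_{t-1}+z_t$ and $y_t=y_{t-1}+z_t$ modulo 2, with rare errors. The sum $x_t+y_t$ changes rarely. At time 0 it can be read from $(X_a,X_S)$, yet it is independent of $X_S$.

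Now add instead $x_{t-1}\to z_t\leftarrow y_t$, and take $a=z_0$, $S=\{x_0,y_{-1}\}$. Given $S$, the node $a$ is d-connected to the remote past of $x$ and to the remote future of $y$. However, $z_0$ is not persistent, and $a$ is not exposed.

For instance, let $x,y$ be symmetric $\pm1$ Markov chains with lag-one correlation $\rho\in(0,1)$. Let $z_t=(x_{t-1},y_t)$, and let $w$ be a fair sign that is constant in time. The score
$$\varphi=w_0\{(x_{-1}-\rho x_0)y_{-1}+x_0(y_0-\rho y_{-1})\}$$
has $E\varphi^2=2(1-\rho^2)$ and $E\varphi_0\varphi_h=(1-\rho^2)^2\rho^{2h-2}$ for $h\ge1$. It is correlated at every lag, with arbitrarily slow decay, but $\sigma^2(\varphi)/E\varphi^2=2$ for all $\rho$.

## 3. Sharpness of the results

### 3.1. Size of the finite bound

Both the term of order $pq$ and the term $d$ are needed in Theorem 1.

**Proposition 1.** *(a) For all $p\ge2$ and $q\ge1$, there are a graph and a hypothesis with $d=1$ and $(p-2)q+1\le\Lambda<\infty$.*

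*(b) For all positive integers $m_1,\dots,m_k\le q$, there are a graph and a hypothesis with $p=k+3$, $d=\operatorname{lcm}(m_1,\dots,m_k)$ and $d\le\Lambda<\infty$.*

Taking $m_j=j$ for $j\le q$ and applying Theorem 1 gives
$$\Lambda=\operatorname{lcm}(1,\dots,q)+O(q^2)=e^{q+o(q)},$$
where the last step is the prime number theorem. In particular, the coefficient of $d$ in $L$ is optimal.

### 3.2. Scalar Gaussian DAG models

Theorem 1(a) applies to scalar Gaussian variables, but part (b) can fail for them. Let $x_t$ have parents $x_{t-1}$ and $x_{t-3}$, and let $w$ be as above. Take $a=x_{-3}$, $S=\{x_{-2},x_0\}$ and $b=w_0$. The path $\cdots\to x_{-4}\to x_{-1}\to x_2$ shows that $a$ is exposed. A scalar stationary Gaussian series is time reversible, so the residual of $x_{-3}$ on $(x_{-2},x_0)$ is a backward innovation. These residuals are uncorrelated in time, and $\lambda_1=1$ for all parameter values.

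## 4. Application to local structure learning

Call $\mathcal G$ *self-regulating* if it contains $(i,t-1)\to(i,t)$ for every $i$. The dynamic ALARM network of Deng, Geng and Li (2013) is of this kind, with $q=1$.

**Theorem 2.** *Let $\mathcal G$ be self-regulating.*

*(a) Either $\Lambda\le q$ or $\Lambda=\infty$. If $q=1$ and $\Lambda<\infty$, then $G^2$ converges in distribution to $\chi^2_\nu$ under every regular law.*

*(b) If $\mathrm{An}(a)\cap\mathrm{An}(b)\ne\varnothing$, then $\Lambda\le q$ for every separating set $S$.*

*(c) The constant $q$ in (a) and (b) is optimal, even for scalar Gaussian variables.*

Using part (b) requires no further knowledge of the graph, since marginally dependent nodes satisfy its condition. The tsPCD-PCD algorithm finds neighbors by the max–min procedure [Tsamardinos, Brown and Aliferis (2006)], which first discards the variables that are marginally independent of the target. Unless this screening errs, all its later tests concern dependent pairs.

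For these later tests, the ordinary $\chi^2$ calibration is asymptotically exact if $q=1$, and division by $q$ is conservative in general. Only the screening tests need estimated weights. There the need is real: if $S=\varnothing$ in a self-regulating graph, both nodes are exposed.

This agrees with the values $\lambda>1$ reported by Deng, Geng and Li (2013). In neither of their two hypotheses does $S$ contain an earlier value of a tested variable. Both $C_a$ and $C_b$ then contain old nodes, and the proof of part (b) shows that such a separation requires $a$ and $b$ to have no common ancestor.

## 5. Discussion

We have shown that the graph decides whether the CLRT admits a critical value that is valid over all compatible regular laws. It does so unless both tested nodes have access to information that can pass the separating set unobserved.

Some limitations remain. The statements about the size of $G^2$ are limits under a fixed law, whereas the variance bound and Corollary 1 are uniform in the law and the sample size. The state spaces in Theorem 1(b) depend on the graph and the hypothesis. We have not characterized boundedness for prescribed state spaces, and Section 3.2 shows that the answer differs for scalar Gaussian variables. We also have no general formula for $\Lambda$ when it is finite.

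## Supplementary material: proofs

### S.1. The persistent set

If $u$ is cyclic, the integers $h\ge1$ with $u\in\mathrm{An}(u+h)$ are closed under addition. They therefore include all large multiples of the period of $u$, and hence all large multiples of $d$.

**Lemma 1.** *(i) The set $P$ is ancestral and $P+d=P$. There is $T>pq$ such that all nodes of $P$ with time at most $-T$ belong to $\mathrm{An}(W)$.*

*(ii) Every old node of $\mathrm{An}(W)$ is in $P$, and every node of $P$ has a child in $P$.*

*(iii) Let $K$ be a component of $P$. Then $K+D=K$ for all large multiples $D$ of $d$. The old nodes of $K$ lie in one component of $P_S$. The old nodes of $K\cap\mathrm{An}(W)$ lie in one component of $\mathrm{An}(W)_S$.*

*Proof.* Part (i) follows from the definition, since $P$ is a finite union of orbits $v+d\mathbb Z$.

Consider a directed path of $p$ arrows starting at an old node. Its first $p$ nodes have times less than $-q$. One of them is cyclic, because two of the $p+1$ nodes belong to the same variable.

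A directed path from an old node $v$ to $W$ has at least $p$ arrows, so it passes through a cyclic node $u\in\mathrm{An}(W)$. Since $u-kd\in\mathrm{An}(u)$ for large $k$, both $u$ and $v$ are in $P$. For large $k$, the node $u+kd\in P$ is a proper descendant of $v$, so $v$ has a child in $P$. Every node of $P$ is a shift of such a $v$ by a multiple of $d$. This proves (ii).

For (iii), following children in $P$ shows that $K$ contains a cyclic node. Let $D$ be any multiple of $d$ so large that $u-D\in\mathrm{An}(u)$ for every cyclic $u$. The component $K-D$ meets $K$ and so equals it.

Let $v,v'\in K$ be old. They have directed paths, at times less than $-q$, to cyclic nodes $u,u'\in K$. Join $u$ to $u'$ by a path in $K$ and shift this path by $-kD$. For large $k$, the shifted path has times at most $-T$ and lies in $\mathrm{An}(W)$. Together with the directed paths from $u-kD$ to $u$ and from $u'-kD$ to $u'$, this joins $v$ to $v'$ in $P$ at times less than $-q$. No arrow leaving $S$ is used. If $v,v'\in\mathrm{An}(W)$, we can choose $u,u'$ on their directed paths to $W$, and the whole connection lies in $\mathrm{An}(W)$. ∎

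*Checking exposure.* A cyclic node $u$ has period $d_u\le pq$. By the proof of (ii), $P$ is the union of the sets $\mathrm{An}(u+d_u\mathbb Z)$ over cyclic $u\in\mathrm{An}(W)$. There are at most $p^2q$ such sets, each found by a search in $\mathcal G$ with time reduced modulo $d_u$. They are connected and ancestral, so their pairwise intersections determine the components of $P$. By (iii), the old nodes of each component can be merged into one node, both in $P_S$ and in $\mathrm{An}(W)_S$. The nodes of positive time can be merged as well. Exposure then reduces to connectivity in graphs of polynomial size.

### S.2. Proofs of Theorem 1(a) and Corollary 1

Suppose that $a$ is not exposed. We prove the variance bound for every $\varphi(X_W)\in L^2$ with $E(\varphi\mid X_b,X_S)=0$.

Let $O$ be the set of old nodes, and let $F$ be the union of the components of $P_S$ that meet $C_a\cap O$. Then $F$ has no node of positive time. By Lemma 1(ii), $C_a\cap O\subset F$.

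*Step 1: two facts about the graph.* From any $v\in F$, follow children in $P$ indefinitely. This path reaches positive times, so it uses an arrow leaving $S$. Thus $F\subset\mathrm{An}(S)\subset\mathrm{An}(W)$. Each of the components forming $F$ is then connected in $\mathrm{An}(W)_S$ and meets $C_a$. Hence
$$F\subset C_a. \tag{2}$$

Next let $U=\mathrm{An}(W)\cup(P\cap O)$, which is ancestral. We claim that $C_a$ is still a component of $U_S$. An arrow of $U_S$ outside $\mathrm{An}(W)_S$ has its head in $(P\cap O)\setminus\mathrm{An}(W)$ and its tail in $P\cap O$. If the tail were in $C_a$, it would be in $F$. The head would then be in $F$ too, contradicting (2).

*Step 2: decomposition of the score.* Put
$$J=\{v\in P:-(p+1)q\le t(v)<-pq\},\qquad S'=S\cap P,\qquad Q=J\cup S'\cup(F\setminus O),$$
and define
$$\psi=E(\varphi\mid X_Q),\qquad \eta=\varphi-\psi.$$
The set $Q\subset P$ has times in $[-(p+1)q,0]$. In $L^2$ we have $\|\varphi\|^2=\|\eta\|^2+\|\psi\|^2$.

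*Step 3: $\eta$ is orthogonal to the past.* By Lemma 1(ii), every arrow from $O$ into $\mathrm{An}(W)\setminus O$ has its tail in $J$. Applying (1) to the ancestral set $\mathrm{An}(W)\cup O$ with separator $J$ gives
$$X_{\mathrm{An}(W)\setminus O}\perp X_O\mid X_J .$$
By (2), $\eta$ is a function of $X_J$ and $X_{\mathrm{An}(W)\setminus O}$. Since $J\subset Q$, we get $E(\eta\mid X_O)=E(\eta\mid X_J)=0$. For $h>pq$, the variable $\eta_{-h}$ is a function of $X_O$, so $E\eta_0\eta_{-h}=0$.

*Step 4: $\psi$ is orthogonal to the future.* The node $b$ and the set $J\setminus F$ lie in $U\setminus C_a$. By Step 1 and (1),
$$E(\varphi\mid X_S,X_b,X_{J\setminus F})=E(\varphi\mid X_S,X_b)=0 .$$
Applying (1) to $P$ gives $X_F\perp X_{P\setminus F}\mid X_{S'}$. As $\psi$ is a function of $X_F$, $X_{S'}$ and $X_{J\setminus F}$,
$$E(\psi\mid X_{S'},X_{P\setminus F})=E(\psi\mid X_{S'},X_{J\setminus F})=E(\varphi\mid X_{S'},X_{J\setminus F})=0 .$$
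Let $M$ be the least multiple of $d$ exceeding $(p+1)q$. For $k\ge1$, the set $Q+kM$ lies in $P$ and has positive times, so it misses $F$. Hence $E\psi_0\psi_{kM}=0$.

*Step 5: summation.* Suppose a centered stationary sequence $\zeta_t$ is uncorrelated at all nonzero multiples of $m$. Splitting the sum into residue classes modulo $m$ and using the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{t=1}^n\zeta_t\Big\|^2\le mn\|\zeta_0\|^2. \tag{3}$$
Therefore
$$\Big\|\sum_{t=1}^n\varphi_t\Big\|^2\le n\big(\sqrt{pq+1}\,\|\eta\|+\sqrt M\,\|\psi\|\big)^2\le n(pq+1+M)\|\varphi\|^2 .$$
Since $M\le(p+1)q+d$, Theorem 1(a) follows. ∎

For Corollary 1, let $\pi_{i|s}=\Pr(X_a=i\mid X_S=s)$. Apply the bound just proved to the functions
$$1\{X_b=j,X_S=s\}\,(1\{X_a=i\}-\pi_{i|s})$$
and to their sums over $j$. In each of these two families the second moments add up to at most one. Their sums over rows, $R_{ijs}$ and $R_{i+s}$, thus satisfy $E\sum R_{ijs}^2\le Ln$ and $E\sum R_{i+s}^2\le Ln$. The difference in the corollary equals $R_{ijs}-(N_{+js}/N_{++s})R_{i+s}$, and $\sum_j(N_{+js}/N_{++s})^2\le1$. The triangle inequality completes the proof. ∎

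### S.3. Proof of Theorem 1(b)

We construct a slowly changing quantity that can be computed from $(X_a,X_S)$ but is hidden from $X_S$.

*Junctions.* A *junction* has an input $y$ and $m\ge1$ outputs. Its first $m-1$ outputs are fresh independent variables, called *keys*. The last output is chosen so that all outputs sum to $y+e$, where $e$ is a fresh *noise*. We use two versions.

- In the binary version, arithmetic is modulo 2 and $\rho=1$. Keys are fair bits, and noises are Bernoulli$(\varepsilon)$ with $0<\varepsilon<1/2$.
- In the Gaussian version, arithmetic is real and $0<\rho<1$. Keys are $N(0,\tau^2)$, and noises are $N(0,1)$.

The outputs of a junction at $v$ are stored as coordinates of $X_v$.

*The carrier.* Let $K$ be the component of $P$ containing an old node that makes $a$ exposed. By Lemma 1, every $v\in K$ with $t(v)\le-T$ belongs to $C_a$ and is joined in $K_S$ to a node of positive time.

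Write $f^-$ and $f^+$ for the tail and head of an arrow $f$ of $K$. Place a junction at each $v\in K$, with one output $Y_f$ for each arrow of $K$ leaving $v$. There is at least one by Lemma 1(ii). The equation of this junction is
$$\sum_{f^-=v}Y_f=\sum_{f^+=v}\rho^{t(v)-t(f^-)}Y_f+e_v. \tag{4}$$
We call this system the *carrier*. Define
$$\Phi_s=\sum_{f:\ t(f^-)\le s<t(f^+)}\rho^{s-t(f^-)}Y_f .$$
When (4) is summed over the nodes at time $s$, the arrows within that time cancel, leaving
$$\Phi_s=\rho\,\Phi_{s-1}+\sum_{v\in K,\ t(v)=s}e_v. \tag{5}$$

*The reader.* Choose a finite connected subgraph of $\mathrm{An}(W)_S$ containing $a$ and the tails of all arrows in $\Phi_{-T}$. This is possible because these tails lie in $C_a$. From each of its nodes, add a directed path stopped at its first visit to $W$. The resulting graph $B$ is finite and connected, and none of its arrows leaves $S$. It lies in $C_a$, so it does not contain $b$. Every node of $B\setminus W$ has an outgoing arrow in $B$.

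Place another junction, with noise $\tilde e_v$, at each $v\in B$. It has one output for each arrow of $B$ leaving $v$. If $v\in W$, it has one further output, called an *exit*. Its input is the sum of the values on the arrows of $B$ entering $v$ and of the terms of $\Phi_{-T}$ with tail $v$. We call this system the *reader*. Summing its equations shows that the sum of the exits is
$$\xi=\Phi_{-T}+\sum_{v\in B}\tilde e_v. \tag{6}$$
Thus $\xi$ is a linear function of $(X_a,X_S)$.

*Time invariance.* Choose $D$ as in Lemma 1(iii), so large that $B+kD$ has no node with time in $[-q,0]$ for $k\ne0$. Order the outputs of the carrier $D$-periodically. For each residue $h$ modulo $D$, run a shifted carrier on $K+h$. For each integer $h$, run a shifted reader on $B+h$, attached to carrier $h\bmod D$. All of them use fresh keys and noises. The resulting network is invariant under a unit time shift, and each node stores finitely many coordinates.

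Build an independent network for $b$ in the same way, with a common $D$, and mark its objects by primes. Give every node one more independent coordinate, so that none is empty. Then $X_v$ is a linear function of its parents plus an invertible linear function of its fresh variables. In the Gaussian version the recursion is stable, since a carrier value travels along a single path with damping $\rho$ per unit time, and the readers are finite. Both laws are therefore regular. Their state spaces do not depend on $\varepsilon$, $\rho$ or $\tau$.

Backward substitution assigns to each key and noise a coefficient in any linear form in the stored coordinates. By (5) and (6), $\xi$ involves no key. It involves exactly the noises $\tilde e_v$ with $v\in B$ and the infinitely many $e_v$ with $v\in K$, $t(v)\le-T$.

**Lemma 2.** *Let $\ell$ be a linear form in the coordinates of $X_S$ that belong to the network of $a$. If $\ell$ involves no key, then it involves none of the noises in $\xi$.*

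*Proof.* The coefficient of a noise is the value of $\ell$ when that noise is 1, all other noises are 0, and all coordinates vanish in the remote past. Since $\ell$ involves no key, the keys may be chosen freely in this calculation. It suffices to find one solution of the junction equations that vanishes on $S$.

For $\tilde e_v$, choose a path in $B$ from $v$ to $a$. Put $+1$ on the arrows traversed forward, $-1$ on those traversed backward, and $1$ on the exit of $a$. Set all other values to zero.

For $e_v$, choose a path in $K_S$ from $v$, stopped at its first node of positive time. On its arrows put $Y_f=\pm\rho^{t(f^-)-t(v)}$, with the same sign rule. Put zero on all other carrier arrows with $t(f^-)\le0$. Then (4) holds at all times up to 0, and later times do not affect $\ell$. The reader on $B$ now receives inputs at some nodes. Route each of them to the exit of $a$ as in the previous paragraph. The other readers attached to this carrier lie on the sets $B+kD$, $k\ne0$, which miss $S$.

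In both cases no arrow leaving $S$ and no exit at $S$ is used, so $\ell=0$. ∎

*The binary version.* Put $r=1-2\varepsilon$ and $u=(-1)^\xi$. By Lemma 2, for every linear form $\ell$ in these coordinates, $\xi+\ell$ involves a key or infinitely many noises. For each time $s$, it is the sum of a linear form in the fresh variables after $s$ and an independent function of the process up to $s$. Letting $s\to-\infty$ gives $E(-1)^{\xi+\ell}=0$, since each key contributes a factor $0$ and each noise a factor $r$.

The characters $(-1)^\ell$ span all functions of these coordinates, and the rest of $X_S$ is independent of the network. Hence $E(u\mid X_S)=0$, and likewise $E(u'\mid X_S)=0$. Since $X_a\perp X_b\mid X_S$, the function $\varphi=uu'$ belongs to $\mathcal H$, and $\varphi^2=1$.

If $D$ does not divide $h$, then $u_0$ and $u_h$ come from independent carriers and are uncorrelated. Let $\kappa$ be the number of nodes of $K$ in $D$ consecutive times. By (5) and (6), $Eu_0u_{kD}=r^{2|B|+\kappa k}$ for $k\ge1$, where $|B|$ counts nodes. Therefore
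$$\lambda_1\ge\sigma^2(\varphi)=1+2\sum_{k\ge1}r^{2|B|+2|B'|+(\kappa+\kappa')k}\longrightarrow\infty\qquad(\varepsilon\to0).$$

*The Gaussian version.* Fix $\rho$. Write the part of $X_S$ in the network of $a$ as $N+\tau R$, where $N$ is linear in the noises and $R$ in the standardized keys. None of $N,R,\xi$ depends on $\tau$.

Put $c=\operatorname{Cov}(N,\xi)$. By Lemma 2, $\beta^\top R=0$ implies $\beta^\top c=0$. Thus $c=\operatorname{Var}(R)g$ for some vector $g$, and
$$\operatorname{Var}E(\xi\mid X_S)=\sup_{\beta\neq0}\frac{(\beta^\top c)^2}{\operatorname{Var}(\beta^\top N)+\tau^2\operatorname{Var}(\beta^\top R)}\le\frac{g^\top\operatorname{Var}(R)g}{\tau^2}.$$
As $\tau\to\infty$, the residual $\xi-E(\xi\mid X_S)$ therefore tends to $\xi$ within the fixed finite-dimensional span of $\xi,N,R$. The same holds for $\xi'$.

The product of the two residuals is a Gaussian score as in Section 2.2. It lies in the finite-dimensional space generated by products from the two spans. On that space $\sigma^2$ is a finite quadratic form, because covariances decay geometrically, and so it is continuous. Hence
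$$\liminf_{\tau\to\infty}\lambda_1\ge\sum_h\operatorname{corr}(\xi_0,\xi_h)\operatorname{corr}(\xi'_0,\xi'_h).$$
The first correlation vanishes unless $D$ divides $h$. For $h=kD\ne0$, it equals $\rho^{|k|D}V/(V+|B|)$, where $V=\operatorname{Var}\Phi_{-T}$. The second has the same form. By (5), $V$ and $V'$ tend to infinity as $\rho\to1$, so the sum does too. ∎

### S.4. Proof of Proposition 1

In both graphs $b=w_0$, where $w$ is a separate variable with arrows $w_{t-1}\to w_t$. Let it carry a fair sign that is constant in time, and let $\gamma_s$, $s\in\mathbb Z$, be independent fair bits. Suppose that $X_a$ stores $m$ consecutive bits $\gamma_s$ that are jointly independent of $X_S$. Summing over these bits gives $\varphi=w_0\sum_s(-1)^{\gamma_s}\in\mathcal H$, with $E\varphi^2=m$ and $\sigma^2(\varphi)=m^2$. Hence $\Lambda\ge m$. Apart from $w$, the mechanisms below have finite memory, so their laws are Markov.

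(a) Use the arrows $(i,t-l)\to(i+1,t)$ for $1\le i\le p-2$ and $0\le l\le q$, and let $w$ be variable $p$. Take $a=(p-1,0)$ and $S=\varnothing$. Node $(1,s)$ draws $\gamma_s$, and each later variable stores all bits held by its parents. Then $m=(p-2)q+1$. The set $C_a$ has no old node, so $\Lambda<\infty$.

(b) Use variables $z,y^1,\dots,y^k,x,w$ and the further arrows
$$z_{t-1}\to z_t,\qquad z_t\to y^j_t,\qquad y^j_{t-m_j}\to y^j_t,\qquad y^j_{t-m_j}\to x_t .$$
Take $a=x_0$ and $S=\{z_0,y^1_0,\dots,y^k_0\}$. The set $P$ consists of all $z_t$, all $w_t$, and the $y^j_t$ with $m_j\mid t$. Apart from $w_0\to w_1$, every arrow of $P$ from a nonpositive to a positive time leaves $S$. So $a$ is not exposed and $\Lambda<\infty$.

Node $z_s$ draws $\gamma_s$. Independently for each $h\in\{s+q,\dots,s+q+d-1\}$, it draws $k$ bits, called shares, uniformly subject to having sum $\gamma_s$ modulo 2. The variable $z$ holds them at times $s,\dots,s+q-1$. Share $j$ is copied by $y^j_t$ at the unique $t\in[s,s+m_j-1]$ with $t\equiv h\pmod{m_j}$. It is passed along in steps of $m_j$ up to time $h-m_j$ and then discarded. Node $x_h$ adds the $k$ shares and stores $\gamma_s$.

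Thus $x_0$ stores the $d$ bits with $-q-d<s\le-q$. Node $z_0$ holds no share of these bits. Node $y^j_0$ holds a share of one of them only for destinations $h$ with $0<h<d$ and $m_j\mid h$. No such $h$ is divisible by every $m_j$, so $X_S$ lacks a share from each set of $k$. It is therefore independent of the $d$ bits, and $\Lambda\ge d$. ∎

### S.5. Proof of Theorem 2

Here $d=1$ and $\mathrm{An}(W)\subset P$.

(a) By Theorem 1(b), we may assume that $a$ is not exposed. We show that $E\varphi_0\varphi_h=0$ for all $\varphi\in\mathcal H$ and $h\ge q$. Then (3) gives $\Lambda\le q$. For $q=1$ it also follows that $\sigma^2(\varphi)=E\varphi^2$, so all weights equal one.

Suppose first that every node of $C_a$ has time greater than $-q$. Let $A$ be the set of nodes with time at most $-q$. Then $C_a$ is still a component of $(\mathrm{An}(W)\cup A)_S$, since the added arrows have both ends in $A$. By (1), $E(\varphi\mid X_S,X_b,X_A)=0$. For $h\ge q$, the variable $\varphi_{-h}$ is a function of $X_A$, which proves the claim in this case.

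Suppose instead that $C_a$ contains a node $v$ with $t(v)\le-q$. The chain $\cdots\to v-2\to v-1\to v$ has no arrow leaving $S$, so $C_a$ contains old nodes. Since $C_a$ is connected in $P_S$, it lies in the set $F$ of Section S.2, and (2) gives $C_a=F$. Thus $C_a$ is a component of $P_S$ with no node of positive time. Its nodes at time 0 belong to $S$, since each has an arrow to time 1. By (1), $E(\varphi\mid X_S,X_{P\setminus C_a})=0$. For $h\ge q$ we have $W+h\subset S\cup(P\setminus C_a)$, and the claim follows again.

(b) The nodes $a$ and $b$ lie in one component $K$ of $P$, which contains both $C_a$ and $C_b$. If both of these contained old nodes, Lemma 1(iii) would give $C_a=C_b$. Hence one of $a,b$ is not exposed, and (a) applies.

(c) Take two self-regulating variables $x,y$ with the additional arrow $x_{t-q}\to y_t$. Let $a=x_0$, $b=y_0$ and $S=\{x_{-q}\}$. Give the additional arrow coefficient zero and both autoregressions coefficient $\rho$. The residual of $x_t$ on $x_{t-q}$ is $u_t=\sum_{j=0}^{q-1}\rho^je_{t-j}$, where $e_t$ is the innovation of $x$. As $\rho\to1$,
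$$\lambda_1=\sum_{|h|<q}\rho^{|h|}\operatorname{corr}(u_0,u_h)\longrightarrow\sum_{|h|<q}(1-|h|/q)=q .\qquad∎$$
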